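# The Optimal Hölder Exponent for Quasi-ϕ-Asymptotically Nonexpansive Mappings with a Prescribed Bounded Fixed Point Set in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how regular the iterates of a quasi-ϕ-asymptotically nonexpansive mapping can be when its fixed point set is prescribed. In $L_p[0,1]$, $p\ne2$, every nonempty bounded closed convex set is the fixed point set of such a mapping with iterates uniformly $\theta$-Hölder on bounded sets if and only if $\theta\le\theta_p$. Here $\theta_p=2p(p-1)/(3p-2)$ for $1<p<2$, and $\theta_p=2/p$ for $2<p<\infty$. In a uniformly smooth, strictly convex space with the Kadec-Klee property, all these sets can be obtained with iterates uniformly equicontinuous on bounded sets if and only if the space is uniformly convex. The results measure how far the Lipschitz hypothesis in a theorem of Zhu and Chang has to be relaxed to admit all bounded fixed point sets.

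## 1. Introduction

In what follows, $E$ is a real Banach space which is uniformly smooth and strictly convex and has the Kadec-Klee property. Its closed unit ball is $B$, its normalized duality mapping is $J$, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
A self-mapping $T$ of a closed convex set $C$, with fixed point set $F(T)\neq\emptyset$, is *quasi-ϕ-asymptotically nonexpansive* if, for some $k_n\to1$,
$$\phi(q,T^nx)\le k_n\phi(q,x),\qquad q\in F(T),\ x\in C,\ n\ge1. \tag{1.1}$$
It is *relatively nonexpansive* if (1.1) holds with $k_n=1$ and if $x_n\rightharpoonup q$, $x_n-Tx_n\to0$ imply $q\in F(T)$.

In 2009, Takahashi and Zembayashi [2] approximated common solutions of an equilibrium problem and a fixed point problem for a relatively nonexpansive mapping. In 2010, Chang, Lee and Chan [3] treated a pair of such mappings. Both papers work in uniformly convex spaces. They admit every nonempty closed convex $G\subset C$ as a fixed point set, since the generalized projection $\Pi_Gx=\arg\min_{y\in G}\phi(y,x)$ is relatively nonexpansive.

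In 2011, Zhu and Chang [1] passed to the spaces above and to mappings satisfying (1.1). They require the solution set to be bounded and the iterates to have a common Lipschitz constant. The latter hypothesis enters only in (3.38) and (3.53) of [1], where a common modulus of continuity on bounded sets would serve equally well. We ask how weak this modulus must be for every nonempty bounded closed convex set to be admissible again as a fixed point set.

The closest earlier results are the continuity estimates for $\Pi_G$ and other Bregman projections; see Alber [4] and Kostecki [5]. In $L_p$ the usual estimate for $\Pi_G$ gives the Hölder exponent $\min\{p-1,1/(p-1)\}$. We prove that, when all mappings are allowed, the exact answer is the larger number
$$\theta_p=\frac{2p(p-1)}{3p-2}\quad(1<p<2),\qquad \theta_p=\frac2p\quad(2<p<\infty). \tag{1.2}$$
In particular, the Lipschitz exponent $1$ is not attainable for $p\ne2$. We also prove that if $E$ is not uniformly convex, then one convex body defeats every modulus of continuity, even for finite families of such mappings.

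## 2. Preliminaries

For a self-mapping $T$ of a closed convex set $C\supset B$, put
$$\omega_T(h)=\sup\{\|T^nx-T^nx'\|:\ n\ge1,\ x,x'\in B,\ \|x-x'\|\le h\}.$$

**Remark 2.1.** We use the following known facts.

(i) $J$ and $J^{-1}$ are norm continuous. A continuous quasi-ϕ-asymptotically nonexpansive mapping has a closed convex fixed point set [6].

(ii) If $G$ is nonempty, bounded, closed and convex and $A:G\to E^*$ is continuous and strictly monotone, then exactly one $y\in G$ satisfies $\langle q-y,Ay\rangle\ge0$ for all $q\in G$ [7]. We call $y$ the solution of $\mathrm{VI}(G,A)$.

(iii) (Kirszbraun; see [8].) A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

(iv) In infinite dimension there is a Lipschitz retraction of $B$ onto its sphere [9].

The first lemma adapts the classical argument for sequences that are Fejér monotone with respect to a set with interior (see [10, Chapter 5]).

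**Lemma 2.2.** *Let $T$ be continuous and quasi-ϕ-asymptotically nonexpansive. Suppose that $F(T)\supset V\cap\varepsilon B$, where $\varepsilon>0$ and $V$ is a closed subspace of finite codimension. Then each orbit $\{T^nx\}$ is relatively compact, and each of its cluster points $y$ satisfies*
$$\phi(q,y)=\phi(q,Ty)\le\phi(q,x)\quad(q\in F(T)),\qquad \|Ty\|=\|y\|,\qquad JTy-Jy\in V^\perp .$$

*Proof.* For $q\in F(T)$ and $n\ge0$ put $b_n(q)=\phi(q,T^nx)$. Since $b_{n+m}\le k_mb_n$, we have $b_n\to b:=\inf_n b_n$ pointwise. In particular, the orbit is bounded. If $\xi$ is a weak cluster point of $\{JT^nx\}$, then
$$0\le b_n(q)-b(q)=b_n(0)-b(0)-2\langle q,JT^nx-\xi\rangle .$$
Letting $q$ range over $V\cap\varepsilon B$ gives $\operatorname{dist}(JT^nx-\xi,V^\perp)\to0$. As $\dim V^\perp<\infty$ and $J^{-1}$ is continuous, the orbit is relatively compact. Both $y$ and $Ty$ are cluster points, so $\phi(q,y)=\phi(q,Ty)=b(q)$. The remaining assertions follow by taking $q\in V\cap\varepsilon B$. □

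For the rest of this section, $E=L_p=L_p[0,1]$ with $1<p<\infty$. Put $p^*=p/(p-1)$ and $j(s)=|s|^{p-2}s$, so that $Jx=\|x\|^{2-p}j(x)$. Constants in $\lesssim$, $\approx$ and $O(\cdot)$ depend only on $p$ unless stated otherwise. An integrand $z^{p-2}g^2$ is read as $0$ where $g=0$. Define
$$M_0x=|x|^{p/2}\operatorname{sgn}x,\qquad Mx=\|x\|^{1-p/2}M_0x\quad(M0=0),\qquad d(x,y)=\|Mx-My\|_2 .$$
Then $d$ is a metric, and $\big|\|x\|-\|y\|\big|\le d(x,y)$.

**Lemma 2.3.** *For $x\ne y$,*
$$\phi(x,y)\approx\langle x-y,Jx-Jy\rangle\approx d(x,y)^2\approx(\|x\|+\|y\|)^{2-p}\int(|x|+|y|)^{p-2}|x-y|^2. \tag{2.1}$$

*Proof.* For real $a,b$ we have the elementary estimates
$$|a|^p-|b|^p-pj(b)(a-b)\approx(|a|+|b|)^{p-2}(a-b)^2\approx(M_0a-M_0b)^2 .$$
Integrating them gives $\phi(x,y)\approx d(x,y)^2$ for unit vectors $x,y$. For such vectors and $a,b\ge0$,
$$\phi(ax,by)=(a-b)^2+ab\,\phi(x,y),\qquad d(ax,by)^2=(a-b)^2+ab\,d(x,y)^2,$$
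$$\|M_0(ax)-M_0(by)\|_2^2=(a^{p/2}-b^{p/2})^2+(ab)^{p/2}d(x,y)^2\approx(a+b)^{p-2}d(ax,by)^2 .$$
For the last comparison, distinguish whether or not $1/2\le a/b\le2$. Finally, $2\langle x-y,Jx-Jy\rangle=\phi(x,y)+\phi(y,x)$ for all $x,y$. □

For $p>2$, Hölder's inequality gives $d(x,y)\lesssim\|x-y\|$. For $p<2$ it gives
$$\|g\|^2\le\|z\|^{2-p}\int z^{p-2}g^2\qquad(z\ge0). \tag{2.2}$$
Hence, for $p<2$, we have $\|x-y\|\lesssim d(x,y)$ on $E$, while (2.1) gives $d(x,y)\lesssim\|x-y\|^{p/2}$ on $B$.

**Lemma 2.4.** *Let $p<2$ and $\alpha=2/p^*$. Then*
$$\|Jx-Jx'\|\lesssim(\|x\|+\|x'\|)^{1-\alpha}d(x,x')^\alpha. \tag{2.3}$$
*If $\{x,x',y,y'\}$ has $d$-diameter at most $t$, then*
$$|\langle y-y',Jx-Jx'\rangle|\lesssim d(y,y')\,t^{1-\alpha}d(x,x')^\alpha. \tag{2.4}$$

*Proof.* Put $\xi=Jx-Jx'$. Lemma 2.3 in $L_{p^*}$ gives
$$d(x,x')^2\approx(\|x\|+\|x'\|)^{2-p^*}\int(|Jx|+|Jx'|)^{p^*-2}\xi^2 .$$
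This implies (2.3), and therefore (2.4) when $\|x\|\le2t$.

Otherwise we may assume by homogeneity that $\|x\|=1$, and then all four norms lie in $[1/2,3/2]$. Let $z=|y|1_{\{|y|>2|x|\}}+|y'|1_{\{|y'|>2|x|\}}$. By (2.1), $\|z\|^p\lesssim t^2$. Since $|x|^{2-p}=|Jx|^{p^*-2}$,
$$\int(|y|+|y'|)^{2-p}\xi^2\lesssim\int|x|^{2-p}\xi^2+\|z\|^{2-p}\|\xi\|^2\lesssim t^{2-2\alpha}d(x,x')^{2\alpha}.$$
Now apply the Cauchy-Schwarz inequality and (2.1). □

Fix a nonempty closed convex set $G\subset B$, and put $\delta(x)=\inf_{q\in G}d(x,q)$.

**Lemma 2.5.** *Suppose that $y\in G$, $\|\zeta\|\le\phi(y,x)/8$, and $\langle q-y,Jy-Jx+\zeta\rangle\ge0$ for all $q\in G$. Then*
$$\phi(q,y)\le\phi(q,x)-\tfrac12\phi(y,x)\quad(q\in G),\qquad d(x,y)\lesssim\delta(x). \tag{2.5}$$

*Proof.* We have $\phi(q,x)-\phi(q,y)-\phi(y,x)=2\langle q-y,Jy-Jx\rangle\ge-4\|\zeta\|$. This is the first assertion. It implies $\phi(y,x)\le2\inf_G\phi(\cdot,x)$, which is the second. □

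Call $x,x'\in B\setminus G$ *neighbours* if $1/4\le\delta(x')/\delta(x)\le4$. The next lemma is a variable-scale form of the usual smoothing by extension from a net [8, Chapter 2].

**Lemma 2.6.** *Let $a$ and $\ell$ be positive multiples of powers of $\delta$, with $\ell\le\delta$ on $B\setminus G$. Suppose that $U:B\setminus G\to L_2$ satisfies*
$$\|U(x)-U(x')\|_2\le a(x)\big(1+d(x,x')/\ell(x)\big)$$
*for all neighbours. Then there is $\tilde U$ such that $\|\tilde U(x)-U(x)\|_2\lesssim a(x)$ and, for all neighbours,*
$$\|\tilde U(x)-\tilde U(x')\|_2\lesssim a(x)\,d(x,x')/\ell(x).$$
*The constants depend only on the two powers.*

*Proof.* For $n\in\mathbb Z$ let $X_n=\{x\in B:2^{-n-1}<\delta(x)<2^{-n+1}\}$, and let $a_n,\ell_n$ be the values of $a,\ell$ at $\delta=2^{-n}$. On a maximal $\ell_n$-separated subset of $(X_n,d)$, the mapping $U$ is $O(a_n/\ell_n)$-Lipschitz. Since $(E,d)$ embeds isometrically in $L_2$, this restriction has an extension $U_n$ to $E$ with the same constant. On $X_n$ we have $\|U_n-U\|_2\lesssim a_n$.

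Put $\chi_n=(1-|n+\log_2\delta|)_+$ and $\tilde U=\sum\chi_nU_n$. Then $\|\tilde U-U\|_2\lesssim a$, which also gives the second estimate when $d(x,x')\ge\ell(x)$. In the remaining case write
$$\tilde U(x)-\tilde U(x')=\sum\chi_n(x)\big(U_n(x)-U_n(x')\big)+\sum\big(\chi_n(x)-\chi_n(x')\big)\big(U_n(x')-U(x')\big).$$
At most four indices contribute. For these, $\|U_n(x')-U(x')\|_2\lesssim a(x)$ and $|\chi_n(x)-\chi_n(x')|\lesssim d(x,x')/\delta(x)$. □

Finally, for fixed $\nu\in(-1,0)$, put $\psi_\nu(s,m)=s(|s|+m)^\nu$ for $s\in\mathbb R$ and $m\ge0$, with $\psi_\nu(0,0)=0$. If $z=|s|+|s'|+m+m'>0$, then
$$\psi_\nu(s,m)-\psi_\nu(s',m')=A_1(s-s')+A_2(m-m'),\qquad A_1\approx z^\nu,\quad|A_2|\lesssim z^\nu, \tag{2.6}$$
with constants depending on $\nu$. Indeed, $\partial_s\psi_\nu\approx(|s|+m)^\nu$ and $|\partial_m\psi_\nu|\le(|s|+m)^\nu$. Since $\nu>-1$, the mean of $(|s|+m)^\nu$ over the segment joining the two points is comparable to $z^\nu$.

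## 3. Main Results

We begin with the lower bounds. In Theorems 3.1 and 3.2 the mappings act on any closed convex set $C\supset B$.

**Theorem 3.1.** *Let $E$ be uniformly smooth and strictly convex with the Kadec-Klee property. Let $u_n\ne v_n$ be unit vectors, put*
$$a_n=\|u_n-v_n\|,\qquad\eta_n=\big(1-\tfrac12\|u_n+v_n\|\big)^{1/2},$$
*and assume that $\eta_n/a_n\to0$. Then there are $c>0$, a subsequence, and a closed convex set $G$ with $\frac12B\subset G\subset B$ having the following property. Whenever finitely many continuous quasi-ϕ-asymptotically nonexpansive mappings $T_i$ satisfy $\bigcap_iF(T_i)=G$, we have, along the subsequence,*
$$\max_i\omega_{T_i}(122\eta_n)\ge ca_n/6 .$$

*Proof.* The proof has three steps. We may assume that $u_n\rightharpoonup u$ and $v_n\rightharpoonup v$. Put $x_n=(3u_n+v_n)/4$. Since $(u_n+v_n)/2=(2x_n+v_n)/3$, we have $\|x_n\|\ge1-\frac32\eta_n^2$.

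(I) *We find $c\in(0,1/8]$ such that, for large $n$,*
$$\operatorname{dist}(x_n,\operatorname{conv}\{v_n,u,v\})>2ca_n. \tag{3.1}$$

Suppose that $u=v$. Choose a norm-one functional $f$ with $f(u_n-v_n)=a_n$. Interchanging $u_n,v_n$ and the sign of $f$ if necessary, we have $f(u)\le f(u_n+v_n)/2$. The distance in (3.1) is then at least $a_n/4$.

Suppose that $u\ne v$. We claim that $\rho=\max\{\|u\|,\|v\|\}<1$. If, say, $\|u\|=1$, then $u_n\to u$ by the Kadec-Klee property. The norming functionals $f_n$ of $u_n+v_n$ satisfy $f_n(u)\to1$ and $f_n(v_n)\to1$. Uniform convexity of $E^*$ gives $f_n\to Ju$. Thus $\langle v,Ju\rangle=1$ and $v=u$, a contradiction.

For $w\in[u,v]$ and $\lambda\in[0,1]$, the distance from $x_n$ to $(1-\lambda)v_n+\lambda w$ is therefore at least
$$\max\{\tfrac34a_n-2\lambda,\ \lambda(1-\rho)-\tfrac32\eta_n^2\}.$$
For large $n$ this is at least $(1-\rho)a_n/8$, which proves (3.1).

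(II) *We construct $G$.*

By (3.1) there are affine functions $g_n$, with linear parts of norm one, which are negative at $v_n,u,v$ and satisfy $g_n(x_n)=2ca_n$. On $B$ we have $|g_n|\le3$. Put $\tau_n=30\eta_n/(ca_n)$, so that $\tau_n\to0$. Passing to a subsequence, we arrange that

- $\sum\tau_n\le1/6$ and $3\sum_{k>n}\tau_k\le\eta_n$;
- for $k<n$, the function $g_k$ is negative at $v_n$ and on $x_n+122\eta_nB$.

The second condition is attainable by weak convergence. The first implies $180\eta_n\le ca_n\le1/4$. Define
$$N(y)=\|y\|+\sum_k\tau_k\,g_k(y)_+,\qquad G=\{y:N(y)\le1\}.$$
Then $N$ is continuous and convex, $N(0)\le1/2$, and $\frac12B\subset G\subset B$. By convexity, $N(y)\le1+\beta$ with $0\le\beta\le1/2$ implies $(1-2\beta)y\in G$.

(III) *We prove the estimate.*

Fix $n$, and write $x,a,\eta,\tau$ for $x_n,a_n,\eta_n,\tau_n$. Since $N(v_n)\le1+\eta$, the point $q=(1-2\eta)v_n$ belongs to $G$. From
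$$\tfrac34\phi(u_n,x)+\tfrac14\phi(v_n,x)=1-\|x\|^2\le3\eta^2$$
we get
$$\phi(q,x)=(1-2\eta)\phi(v_n,x)+2\eta(\|x\|^2-1+2\eta)\le16\eta^2 .$$
Also $1<N(x)\le1+61\eta$. Hence the point $\hat x\in[0,x]$ with $N(\hat x)=1$ satisfies $\|x-\hat x\|\le122\eta$. It follows that $g_n(\hat x)\ge ca$, and so $\|\hat x\|\le1-30\eta$.

Let $y$ be a cluster point of the orbit of $x$ under $T_i$. By Lemma 2.2 with $V=E$, we have $y\in F(T_i)$ and $\phi(\cdot,y)\le\phi(\cdot,x)$ on $G$. Testing at $q$ gives $\|y\|\ge\|q\|-4\eta=1-6\eta$. Testing on $\frac12B$ gives
$$\|Jx-Jy\|\le\|x\|^2-\|y\|^2\le12\eta .$$
Thus $\|y\|\le1$ and $\langle y,Jx\rangle\ge1-24\eta$. The directional derivative of $N$ consequently satisfies
$$N'(\hat x;\hat x-y)\le\|\hat x\|-\frac{\langle y,Jx\rangle}{\|x\|}+\sum_{k\ge n}\tau_k\|\hat x-y\|\le-5\eta+\tau\|\hat x-y\| .$$

If $\|\hat x-y\|<ca/6$, this derivative is negative. Then $\hat x$ lies strictly between $y$ and an interior point of $G$, so it is interior to the convex set $F(T_i)$. This cannot happen for every $i$, because $\hat x\in\partial G$. For some $i$ we therefore have
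$$ca/6\le\|\hat x-y\|\le\omega_{T_i}(122\eta),$$
where the last inequality uses $T_i\hat x=\hat x$. □

**Theorem 3.2.** *Let $E=L_p[0,1]$.*

(i) *If $2<p<\infty$, there are a closed convex set $G$ with $\frac12B\subset G\subset B$, a constant $c>0$, and positive numbers $h_n\to0$ such that*
$$\max_i\omega_{T_i}(h_n)\ge ch_n^{2/p}$$
*for every finite family of continuous quasi-ϕ-asymptotically nonexpansive mappings with $\bigcap_iF(T_i)=G$.*

(ii) *If $1<p<2$, every continuous quasi-ϕ-asymptotically nonexpansive mapping $T$ with*
$$F(T)=\Big\{y\in B:\int y=0\Big\}$$
*satisfies $\omega_T(h)\gtrsim h^{\theta_p}$ for all sufficiently small $h$.*

*Proof.* For (i), take disjointly supported unit vectors $e_1,e_2$ and numbers $s_n\downarrow0$. Apply Theorem 3.1 to the vectors $(1-s_n^p)^{1/p}e_1\pm s_ne_2$, for which $a_n=2s_n$ and $\eta_n\le s_n^{p/2}$.

We prove (ii) in three steps. After a dilation, $F(T)=G=\{y\in3B:\int y=0\}$ and $\omega_T$ is measured on $3B$. Write $r=p^*>2$ and $\Phi(\xi)=\int|\xi|^{r-2}\xi$.

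(I) *We choose two test points.*

For a large constant $K$ and small $\varepsilon>0$, put
$$\tau=\varepsilon^{(r-2)/2},\qquad s=K\varepsilon^r/\tau\le\varepsilon .$$
Until the end of step (III), implied constants are independent of $K$. Choose a set $D$ of measure $\tau^r$. Let $x$ vanish off $D$ and take the values $\pm\tau^{1-r}$ on $D$, with $\int x=\varepsilon^{r-1}$. This is possible since $\varepsilon^{r-1}<\tau$. Then $\|x\|=1$ and $|Jx|=\tau^{-1}1_D$. Define $x'$ by $Jx'=Jx+s1_{D^c}$. The formula for $J^{-1}$ gives
$$\|x-x'\|\lesssim s^{r-1}. \tag{3.2}$$

The point $q_0=x-\varepsilon^{r-1}1_{D^c}/|D^c|$ lies in $G\cap2B$, and direct calculation gives $\phi(q_0,x),\phi(q_0,x')\lesssim\varepsilon^r$. Suppose that $\phi(\cdot,y)\le\phi(\cdot,x)$ on $G$. Testing at $q_0\pm v$, where $v\in B$ and $\int v=0$, yields $|\langle v,Jy-Jx\rangle|\lesssim\varepsilon^r$. Testing at $q_0$ yields $d(x,y)\lesssim\varepsilon^{r/2}$, so $\|Jy-Jx\|\lesssim\varepsilon$ by (2.3). Hence
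$$Jy=Jx+t+e,\qquad t\in\mathbb R,\quad|t|\lesssim\varepsilon,\quad\|e\|_r\lesssim\varepsilon^r. \tag{3.3}$$
The same holds with $x'$ in place of $x$.

(II) *We compare the orbits, assuming that $\omega_T(\|x-x'\|)\le\varepsilon^r$.*

By Lemma 2.2, the orbits of $x,x'$ converge along a common subsequence to points $y,y'$. Then $\|y-y'\|\le\varepsilon^r$ and $\|Ty-Ty'\|\le\varepsilon^r$.

Write $Jy=Jx+t+e$ and $Jy'=Jx'+t'+e'$ as in (3.3). By Chebyshev's inequality, on a subset of $D$ of positive measure we have
$$|e|+|e'|\lesssim\varepsilon^r/\tau,\qquad|y-y'|\lesssim\varepsilon^r\tau^{1-r}.$$
There $|Jy|\approx\tau^{-1}$ and, since $\|y\|\approx1$, also $|y|\approx\tau^{1-r}$. Thus $y'/y$, $\|y'\|/\|y\|$, and hence $Jy'/Jy$ all equal $1+O(\varepsilon^r)$ on this subset. Since $Jx=Jx'$ on $D$, we obtain $|t-t'|\lesssim\varepsilon^r/\tau$.

The same argument applies to $Ty,Ty'$. For $\lambda\in[0,1]$ we can therefore write
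$$\xi_\lambda:=(1-\lambda)Jy+\lambda JTy=Jx+t_\lambda+e_\lambda,$$
and likewise $\xi'_\lambda=Jx'+t'_\lambda+e'_\lambda$. Here $t_\lambda$ is affine in $\lambda$, the bounds in (3.3) hold, and $|t_\lambda-t'_\lambda|\lesssim\varepsilon^r/\tau$. Moreover,
$$\int_0^1\Phi(\xi_\lambda)\,d\lambda=\int_0^1\Phi(\xi'_\lambda)\,d\lambda=0. \tag{3.4}$$
Indeed, if $Ty=y$, then $\int y=0$ and so $\Phi(Jy)=0$. Otherwise Lemma 2.2 shows that $JTy-Jy$ is a nonzero constant $\gamma$, and
$$r\gamma\int_0^1\Phi(\xi_\lambda)\,d\lambda=\|JTy\|^r-\|Jy\|^r=0 .$$

(III) *We derive a contradiction.*

We have $\int|Jx|^{r-2}=\tau^2=\varepsilon^{r-2}$ and $\big\||Jx|^{r-2}\big\|_p=\tau$. Hence, within the bounds (3.3), deleting $e$ changes $\Phi$ by $O(\tau\varepsilon^r)$, and the derivatives of $\Phi(Jx+t)$ and $\Phi(Jx'+t)$ in $t$ are $O(\tau^2)$. So (3.4) gives
$$\int_0^1\Phi(Jx+t_\lambda)\,d\lambda=O(\tau\varepsilon^r),\qquad\int_0^1\Phi(Jx'+t_\lambda)\,d\lambda=O(\tau\varepsilon^r).$$
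Since $\Phi(Jx)=\varepsilon^{r-1}=\tau^2\varepsilon$, the first relation forces $\max|t_\lambda|\gtrsim\varepsilon$. As $t_\lambda$ is affine, $\int_0^1|t_\lambda|^{r-2}d\lambda\gtrsim\tau^2$. On the other hand,
$$\Phi(Jx'+t)-\Phi(Jx+t)\gtrsim s|t|^{r-2}.$$
Subtracting the two relations gives $s\tau^2\lesssim\tau\varepsilon^r$, that is, $K\lesssim1$.

Thus, for a sufficiently large fixed $K$, we have $\omega_T(\|x-x'\|)>\varepsilon^r$ for all small $\varepsilon$. By (3.2), $\|x-x'\|\lesssim\varepsilon^{(r-1)(r+2)/2}$. Since $2r/((r-1)(r+2))=\theta_p$, assertion (ii) follows. □

Both lower bounds are attained.

**Theorem 3.3.** *Let $G$ be a nonempty bounded closed convex subset of $E=L_p[0,1]$, where $1<p<\infty$ and $p\ne2$. There are a retraction $R:E\to G$ and a constant $L=L(p,G)$ such that*
$$\phi(q,Rx)\le\phi(q,x),\qquad\|Rx-Rx'\|\le L\|x-x'\|^{\theta_p}\qquad(q\in G,\ x,x'\in E).$$
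*In particular, $R$ is relatively nonexpansive, $F(R)=G$, and $R^n=R$.*

*Proof.* By dilation we may assume $G\subset B$. It is enough to define $R$ on $B$, because $\Pi_B$ is the $2$-Lipschitz radial retraction and does not increase $\phi(q,\cdot)$ for $q\in B$. For a quantity $f$ depending on $x$, we write $f'$ for its value at $x'$ and $\Delta f=f-f'$. Step (I) treats $p>2$, and steps (II)–(VI) treat $p<2$.

(I) *We construct $R$ for $p>2$.*

In this step constants may depend on $G$. If $0\in G$, let $X=B$ and $R0=0$. Otherwise let $X=\{x:\varepsilon\le\|x\|\le1\}$, where $0<\varepsilon<\delta(0)$ and $4\varepsilon+\varepsilon^2\le\frac12(\delta(0)-\varepsilon)^2$. In both cases $G\subset X$, and $\delta(x)\lesssim\|x\|$ on $X$.

Let $[s]_m$ be the point of $[-|m|,|m|]$ nearest to $s$, and put
$$\pi(s,m)=|m|^{p-2}([s]_m-m).$$
This function is nondecreasing in $s$, has slope $|m|^{p-2}$ for $|s|<|m|$, and vanishes when $s/m\ge1$ or $m=0$. Differentiation in $m$ shows that
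$$|\pi(s,m)-\pi(s,m')|\le2|j(m)-j(m')|. \tag{3.5}$$
For $x\in X\setminus\{0\}$ put $\rho=\|x\|$ and $\kappa=c\,\delta(x)^{2/p}\le1/2$, with $c>0$ small. Let $y=Rx$ solve $\mathrm{VI}(G,A)$ for
$$Ay=Jy-Jx+P_x(y),\qquad P_x(y)=\rho^{2-p}\pi(y,\kappa x).$$
If $x\in G$, then $Rx=x$.

The function $P_x(y)$ vanishes off $S=\{|x-y|\ge|x|/2\}$. We have $\rho^{2-p}\|x1_S\|^p\lesssim d(x,y)^2$. This follows from (2.1) if $\|y\|\le2\rho$, and from $d(x,y)\ge\rho$ otherwise. Hence
$$\|P_x(y)\|\le2\kappa^{p-1}\rho^{2-p}\|x1_S\|^{p-1}\lesssim c^{p-1}(\delta^2/\rho)^{(p-2)/p}\delta^{2/p}d(x,y)^{2/p^*}\lesssim c^{p-1}d(x,y)^2 .$$
Fix $c$ so small that Lemma 2.5 applies. Then (2.5) holds, and therefore $\|y\|\lesssim\rho$ and $\|x1_S\|\lesssim\kappa$.

Let $x'\in X$ and $h=\|x-x'\|$. If $h\ge\rho/2$, then $\|\Delta y\|\lesssim\rho+\rho'\lesssim h$. Suppose that $h<\rho/2$. Adding the two variational inequalities gives
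$$\langle\Delta y,Jy-Jy'+P_x(y)-P_x(y')\rangle\le\langle\Delta y,Jx-Jx'+P_{x'}(y')-P_x(y')\rangle. \tag{3.6}$$
Put $w=(|y|+|y'|+\kappa|x|)^{p-2}$ and $I=\int w|\Delta y|^2\ge\|\Delta y\|^p$. The left side of (3.6) is $\gtrsim\rho^{2-p}I$. To see this, use the slope of $\pi$ where $|y|,|y'|\le\kappa|x|$, and the integral in (2.1) elsewhere.

Since $2/p^*>1$, the function $\kappa^{p-1}$ is Lipschitz in $x$. With $v=|x-x'|+h|x|/\rho$, so that $\|v\|\le2h$, (3.5) gives the pointwise bound
$$\rho^{p-2}|Jx-Jx'+P_{x'}(y')-P_x(y')|\lesssim|x|^{p-2}v+v^{p-1}.$$
Let $z=|x|+\kappa^{-1}|x|1_S$, or $z=|x|$ if $\kappa=0$. Then $\|z\|\lesssim1$ and $|x|^{2p-4}\lesssim wz^{p-2}$. Hölder's inequality turns (3.6) into
$$I\lesssim I^{1/2}\Big(\int z^{p-2}v^2\Big)^{1/2}+\|\Delta y\|\,\|v\|^{p-1}\lesssim I^{1/2}h+I^{1/p}h^{p-1}.$$
Thus $I\lesssim h^2$ and $\|\Delta y\|\lesssim h^{2/p}$.

If $0\notin G$, Remark 2.1(iv) supplies a Lipschitz retraction $Q:B\to X$ which maps $\varepsilon B$ to its sphere. For $q\in G$ and $\|x\|\le\varepsilon$ we have $\phi(q,Qx)\le\phi(q,x)+4\varepsilon+\varepsilon^2$. By (2.5), $R$ then lowers $\phi(q,\cdot)$ by at least $\frac12(\delta(0)-\varepsilon)^2$. So $RQ$ is the required retraction on $B$.

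(II) *We set up an induction for $p<2$.*

We alternately smooth an approximate projection and add a penalty centred at the smoothed mapping. Accumulating increasingly stiff penalties is an idea from Allen-Zhu's recursive regularization in convex optimization [11].

Put $\alpha=2/p^*$ and $\sigma=2\alpha/(1+\alpha)$. Then $\sigma<\min\{1,2\alpha\}$ and $\sigma p/2=\theta_p$. On $B\setminus G$ define
$$r_k=c\,\delta^2\lambda^{\sigma k},\qquad\ell_k=c_1\delta^{2/\sigma}\lambda^k\qquad(k\ge0).$$
The positive constants $c,\lambda$ will be small in terms of $p$. In particular, $\lambda^\sigma\le1/2$, $2\lambda^{2\alpha}\le\lambda^\sigma$ and $4\lambda^2\le\lambda^\sigma$. We choose $c_1>0$ last, so that $c_1^\alpha\le c\lambda$ and $\ell_0\le\lambda\delta$. In steps (II)–(V), implied constants are independent of $c,\lambda,c_1$ and $k$.

For neighbours $x,x'$ write
$$h=d(x,x'),\qquad\beta=(\delta+h)^{1-\alpha}h^\alpha,\qquad\gamma=\Delta r_k/r_k .$$
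The number $\gamma$ does not depend on $k$. For all $k\ge0$,
$$|\gamma|\lesssim h/\delta\le\lambda h/\ell_k,\qquad\beta\le\delta^{1-\alpha}\ell_k^\alpha(1+h/\ell_k)\le\lambda^{1+\alpha k}r_0(1+h/\ell_k). \tag{3.7}$$

We shall construct mappings $f_k,m_k:B\setminus G\to L_p$ with $m_k\ge0$. Write $\psi=\psi_{p-2}$. Once $f_i,m_i$ are known for $i<k$, let $y_k=y_k(x)$ solve $\mathrm{VI}(G,A_k)$, where
$$A_ky=Jy-Jx+r_0\sum_{0\le i<k}2^{-i}\psi\Big(\frac{y-f_i}{r_i},m_i\Big). \tag{3.8}$$
Thus $y_0=\Pi_Gx$. The induction hypothesis is that
$$\|m_k\|\le1,\qquad\|f_k-y_k\|\le r_k, \tag{3.9}$$
and that, for all neighbours,
$$H_k:=\Big(\int(m_k+m_k')^{p-2}\big(|\Delta f_k|^2/r_k^2+|\Delta m_k|^2\big)\Big)^{1/2}\le h/\ell_k. \tag{3.10}$$

(III) *We construct $f_0$ and $m_0$.*

The variational inequalities for $y_0,y_0'$, together with (2.1) and (2.4), give
$$d(\Pi_Gx,\Pi_Gx')\lesssim\beta. \tag{3.11}$$
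By (3.7) and Lemma 2.6 there is $W:B\setminus G\to L_2$ with $\|W-My_0\|_2\lesssim\lambda r_0$ and $\|\Delta W\|_2\lesssim\lambda r_0h/\ell_0$. Put
$$N=\max\{\|W\|_2,r_0/4\},\qquad e=M_0^{-1}(W/N),\qquad f_0=Ne,\qquad m_0=|e|.$$
If $\|W\|_2\ge r_0/4$, then $Mf_0=W$, and so $\|f_0-y_0\|\lesssim\lambda r_0$. Otherwise $\|f_0\|+\|y_0\|\le r_0/2+O(\lambda r_0)$. Thus (3.9) holds for small $\lambda$.

Next, $|\Delta N|\lesssim\lambda r_0h/\ell_0$ and $N\|\Delta(W/N)\|_2\le\|\Delta W\|_2+|\Delta N|$. We also have $\Delta f_0=N\Delta e+(\Delta N)e'$ and
$$\int(|e|+|e'|)^{p-2}|\Delta e|^2\approx\|\Delta(W/N)\|_2^2 .$$
Hence $H_0\lesssim\lambda h/\ell_0$, which gives (3.10) for small $\lambda$.

(IV) *Assuming (3.9) and (3.10) up to index $k$, we estimate $y=y_{k+1}$.*

Put $u_i=(y-f_i)/r_i$ for $i\le k$. The variational inequalities for $y$ and $y_k$, with the monotonicity of $A_k$, give $\langle y-y_k,\psi(u_k,m_k)\rangle\le0$. By (3.9), it follows that
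$$\int u_k\psi(u_k,m_k)\le\|u_k\|^{p-1}.$$
Since $|s|^p\lesssim s\psi(s,m)+m^p$, we obtain $\|u_k\|\lesssim1$, and hence
$$\|y_{k+1}-y_k\|\lesssim r_k. \tag{3.12}$$
The same bound holds at earlier indices, and summation gives $\|u_i\|\lesssim1$ for all $i\le k$. So the penalty term in $A_{k+1}y$ has norm $O(c\delta^2)$. As $\phi(y,x)\gtrsim\delta^2$, Lemma 2.5 applies for small $c$, and $y$ satisfies (2.5).

Now let $x,x'$ be neighbours. Add their variational inequalities. By (2.1) and (2.4),
$$\sum_{i\le k}2^{-i}\big\langle\Delta y,\Delta(r_0\psi(u_i,m_i))\big\rangle\le\langle\Delta y,Jx-Jx'\rangle-\langle\Delta y,Jy-Jy'\rangle\lesssim\beta^2. \tag{3.13}$$
Put $z_i=|u_i|+|u_i'|+m_i+m_i'$ and $I_i=\int z_i^{p-2}|\Delta u_i|^2$. Then $\|z_i\|\lesssim1$ and $z_i^{p-2}\le(m_i+m_i')^{p-2}$. Pointwise,
$$\Delta y=r_i\big(\Delta u_i+\Delta f_i/r_i+\gamma u_i'\big),$$
and, by (2.6),
$$\Delta(r_0\psi(u_i,m_i))=r_0z_i^{p-2}\big(b_i\Delta u_i+O(|\Delta m_i|+|\gamma|z_i)\big),\qquad b_i\approx1 .$$
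By Young's inequality, (3.7) and (3.10), the $i$th term in (3.13) is at least
$$r_0^2(\lambda^\sigma/2)^i\big(c_pI_i-C_p(h/\ell_i)^2\big),$$
where $c_p,C_p>0$ depend only on $p$. The numbers $(\lambda^\sigma/2)^i\ell_i^{-2}$ at least double when $i$ increases by one. Consequently,
$$I_k\lesssim(2/\lambda^\sigma)^k\beta^2/r_0^2+(h/\ell_k)^2 .$$
Using (3.7) at index $k+1$ and $2\lambda^{2\alpha}\le\lambda^\sigma$, we conclude that
$$I_k^{1/2}\lesssim\lambda(1+h/\ell_{k+1}). \tag{3.14}$$

(V) *We construct $f_{k+1}$ and $m_{k+1}$.*

Let $U=\psi_{p/2-1}(u_k,m_k)$. Then $\|U\|_2\lesssim1$, and (2.6), (3.10) and (3.14) give $\|\Delta U\|_2\lesssim\lambda(1+h/\ell_{k+1})$. Lemma 2.6 provides $\tilde U$ with
$$\|\tilde U-U\|_2\lesssim\lambda,\qquad\|\Delta\tilde U\|_2\lesssim\lambda h/\ell_{k+1}=h/\ell_k .$$
Define $\tilde u$ pointwise by $\psi_{p/2-1}(\tilde u,m_k)=\tilde U$. Since $|\tilde u|^p\lesssim\tilde U^2+m_k^p$, we have $\|\tilde u\|\le C_0$, with $C_0$ depending only on $p$. From (2.6), (2.2) and (3.10) we obtain
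$$\|\tilde u-u_k\|\lesssim\lambda,\qquad\int(|\tilde u|+|\tilde u'|+m_k+m_k')^{p-2}|\Delta\tilde u|^2\lesssim(h/\ell_k)^2 .$$
Set
$$f_{k+1}=f_k+r_k\tilde u,\qquad m_{k+1}=\frac{m_k+|\tilde u|}{1+C_0}.$$
Then $\|m_{k+1}\|\le1$ and $\Delta f_{k+1}/r_k=\Delta f_k/r_k+\Delta\tilde u+\gamma\tilde u'$. Therefore
$$\|f_{k+1}-y_{k+1}\|\lesssim\lambda^{1-\sigma}r_{k+1},\qquad H_{k+1}\lesssim\lambda^{-\sigma}h/\ell_k=\lambda^{1-\sigma}h/\ell_{k+1}.$$
Since $\sigma<1$, one sufficiently small $\lambda$ closes the induction for all $k$.

(VI) *We pass to the limit.*

The constants $c,\lambda,c_1$ are now fixed. Put $Rx=x$ on $G$ and $Rx=\lim y_k(x)$ on $B\setminus G$. The limit exists by (3.12), and (2.5) gives $\phi(q,Rx)\le\phi(q,x)$ for $q\in G$. Moreover,
$$\|Rx-f_k\|\lesssim r_k\approx\ell_k^\sigma,\qquad\|Rx-\Pi_Gx\|\lesssim\delta(x)^2 .$$

Take distinct $x,x'\in B$ with $\delta(x)\ge\delta(x')$ and $\delta(x)>0$, and let $h=d(x,x')$. If $h\le\ell_0(x)$, the points are neighbours. Choose $k$ with $\ell_{k+1}<h\le\ell_k$. By (3.10) and (2.2), $\|\Delta f_k\|\lesssim r_k$. Hence $\|Rx-Rx'\|\lesssim r_k\lesssim h^\sigma$.

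If $h>\ell_0(x)$, then $\delta(x)+h\lesssim h^{\sigma/2}$. The proof of (3.11) needs only $\delta(x')\lesssim\delta(x)$, so
$$\|Rx-Rx'\|\lesssim\delta(x)^2+(\delta(x)+h)^{1-\alpha}h^\alpha\lesssim h^\sigma .$$
In both cases $h\lesssim\|x-x'\|^{p/2}$ gives the exponent $\sigma p/2=\theta_p$. □

The preceding theorems combine to answer the question of the introduction.

**Theorem 3.4.** (i) *Let $1<p<\infty$, $p\ne2$, and $\theta>0$. Then $\theta\le\theta_p$ if and only if every nonempty bounded closed convex subset of $L_p[0,1]$ is the fixed point set of a quasi-ϕ-asymptotically nonexpansive self-mapping of $L_p[0,1]$ whose iterates are $\theta$-Hölder on each bounded set, with a constant independent of the iterate.*

(ii) *Let $E$ be uniformly smooth and strictly convex with the Kadec-Klee property. Then $E$ is uniformly convex if and only if every nonempty bounded closed convex subset equals $F(S)\cap F(T)$ for two mappings $S,T:E\to E$, each of which is quasi-ϕ-asymptotically nonexpansive and has iterates uniformly equicontinuous on bounded sets.*

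*Proof.* Assertion (i) follows from Theorems 3.2 and 3.3.

If $E$ is uniformly convex, then $\Pi_G$ is uniformly continuous on bounded sets [4], and we take $S=T=\Pi_G$. Otherwise Theorem 3.1 applies with $\inf a_n>0$. For the resulting set $G$, the function $\max\{\omega_S,\omega_T\}$ cannot tend to zero at $0$. □

**Remark 3.5.** These results bear on [1] as follows.

(a) *Spaces.* In every space admitted in [1] that is not uniformly convex, some bounded convex body is not the common fixed point set of two uniformly Lipschitz quasi-ϕ-asymptotically nonexpansive self-mappings of $E$. Replacing the Lipschitz bound by another modulus of continuity does not help.

(b) *Mappings.* In $L_p[0,1]$, $p\ne2$, the Lipschitz hypothesis of the one-mapping theorem [1, Theorem 3.8] excludes some bounded fixed point sets that are admitted in [2]. A uniform Hölder hypothesis admits all of them precisely when its exponent is at most $\theta_p$.

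(c) *Pairs.* Definition 2.5(3) of [1] imposes (1.1) only at common fixed points, whereas our statements about families impose it on each mapping. The proof of Theorem 3.1 also covers the weaker definition when each fixed point set is convex. For $1<p<2$, the sharp lower bound is proved for one mapping only.
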